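# A Note on Degrees of Elasticity of Language Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite elasticity is the lowest case of a *degree of elasticity*, defined here for classes of subsets of a countable set. The degree never increases under the inverse image of a finite-valued relation and is subadditive under pointwise union, which extends theorems of Kanazawa's and of Wright's. If a countable class has degree $d$, then any such inverse image, followed by pointwise union with a countable class of finite elasticity, is identifiable from positive data with a list of $d+1$ guesses, and in the worst case with no fewer. The learners are computable under an additional hypothesis; uniform recursiveness alone is not enough.

*Keywords and Phrases:* finite elasticity, finite-valued relations, list identification, team learning, positive data.

Let $\mathbf U$ be a countably infinite set and let $\mathcal M\subseteq\mathrm{pow}(\mathbf U)$. We use $\pi,\rho,\sigma,\tau$ for finite sequences of natural numbers, and $\sqsubseteq$ for the prefix relation. An *elastic array of depth $d$* in $\mathcal M$ consists of elements $u_\sigma\in\mathbf U$ ($1\le|\sigma|\le d$) and sets $M_\tau\in\mathcal M$ ($|\tau|=d$) such that, whenever $\sigma n\sqsubseteq\tau$,

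$$u_{\sigma n}\notin M_\tau$$

and

$$\{\,u_{\sigma i}\mid i<n\,\}\subseteq M_\tau .$$

An array of depth 0 is just a member of $\mathcal M$. An array of depth 1 is a witness to *infinite elasticity* in the sense of Wright (1989), as corrected by Motoki, Shinohara and Wright (1991). The *degree of elasticity* $e(\mathcal M)$ is the supremum of the depths of the elastic arrays in $\mathcal M$, with $e(\emptyset)=-1$. A non-empty class thus has finite elasticity exactly when its degree is 0.

Wright showed that a uniformly recursive class with finite elasticity is identifiable in the limit from positive data (Gold 1967), and that finite elasticity survives pointwise union. Moriyama and Sato (1993) added further operations. Kanazawa (1994) gave a common explanation: the property passes from $\mathcal M$ to $\{\,R^{-1}[M]\mid M\in\mathcal M\,\}$ whenever $R\subseteq\mathbf S\times\mathbf U$ is *finite-valued*, that is, relates each $s$ to finitely many $u$. Here $R^{-1}[M]$ is the set of those $s$ that are related to a member of $M$. Akama (2011) extended this to all monotone continuous operators.

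Kanazawa also gave an identifiable class with a non-identifiable inverse image. That image, however, is lost only narrowly: a learner allowed two guesses identifies it. Say that a class is *identifiable with $k$ guesses* if some function, not necessarily computable, maps finite data sequences to lists of at most $k$ languages so that, on every text for a language $L$ in the class, almost all the lists contain $L$ (Charikar, Pabbaraju and Tewari 2025).¹ How many guesses can the operations of Kanazawa and Wright make necessary?

For a countable class $\mathcal M$, subjected to a finite-valued relation and then to pointwise union with a class of finite elasticity, the answer is exactly $e(\mathcal M)+1$ (Theorem 5). The same theorem describes the classes of each finite degree. We also find the exact answer for Akama's operators acting alone (Theorem 6), and give an effective version (Theorem 7) with applications to grammars that have exceptions.

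> ¹ Texts may contain pauses. These authors characterize identifiability with $k$ guesses by nested tell-tale sets. Their condition is not inherited by inverse images (Example 9). Earlier work on identifiability of images, such as Kobayashi and Yokomori 1997 and Jain, Martin and Stephan 2014, concerns single learners.

All ground sets below are countably infinite. Each is identified with $\mathsf N$ by a fixed enumeration, which is computable where that matters. Write $X{\restriction}m$ for $X\cap\{0,\dots,m-1\}$. Sets $X_n$ *converge* to $X$ if, for each $m$, $X_n{\restriction}m=X{\restriction}m$ for almost all $n$. This makes $\mathrm{pow}(\mathbf U)$ a compact metrizable space, and $\overline{\mathcal M}$ denotes closure in it.

A *positive operator* is a monotone map $\Phi\colon\mathrm{pow}(\mathbf U)\to\mathrm{pow}(\mathbf S)$ such that, for each $s$, whether $s\in\Phi(X)$ depends only on $X\cap F_s$ for some finite set $F_s$. These are the monotone continuous maps, and they include $X\mapsto R^{-1}[X]$ for finite-valued $R$. We write $\Phi[\mathcal M]$ for $\{\,\Phi(M)\mid M\in\mathcal M\,\}$. Let $M\uplus N$ be the disjoint union of $M$ and $N$, and let $\mathcal M\uplus\mathcal N=\{\,M\uplus N\mid M\in\mathcal M\wedge N\in\mathcal N\,\}$.

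Let $\partial\mathcal M$ consist of the sets $X$ that are limits of members of $\mathcal M$ none of which includes $X$.² Equivalently, $X\in\partial\mathcal M$ if for every $m$ some $M\in\mathcal M$ has $M{\restriction}m=X{\restriction}m$ and $X\not\subseteq M$. Put

$$\mathcal M^{(0)}=\overline{\mathcal M},\qquad \mathcal M^{(k+1)}=\overline{\partial(\mathcal M^{(k)})}.$$

The operation $\partial$ is monotone and commutes with finite unions, and $\partial\mathcal M\subseteq\overline{\mathcal M}$. Since $\{\,Y\mid X\not\subseteq Y\,\}$ is open, $\partial\overline{\mathcal M}=\partial\mathcal M$. If $O$ is clopen, then both $\partial$ and closure commute with intersection with $O$, so $(\mathcal M\cap O)^{(k)}=\mathcal M^{(k)}\cap O$.

> ² This is a one-sided variant of the Cantor–Bendixson derivative. Luo and Schulte (2006) use a derivative to count mind changes, and de Brecht and Yamamoto (2010) and Akama (2011) treat finite elasticity topologically. Grading the failure of a chain condition by nesting is the idea behind the deviation of an ordered set (Rentschler and Gabriel 1967).

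**Lemma 1** *For all $d\in\mathsf N$, $e(\mathcal M)\ge d$ if and only if $\mathcal M^{(d)}\ne\emptyset$.*

*Proof.* We first show that a class $\mathcal K$ has infinite elasticity iff $\partial\mathcal K\ne\emptyset$. If $u_n$ and $K_n$ witness infinite elasticity, some subsequence of the $K_n$ converges to a set $X$. This set contains every $u_n$, so no $K_n$ includes it. Conversely, let $X\in\partial\mathcal K$. Given $u_0,\dots,u_{n-1}\in X$, choose $K_n\in\mathcal K$ that contains them and does not include $X$, and then choose $u_n\in X\setminus K_n$.

Now use induction on $d$, the case $d=0$ being trivial. For a sequence $\langle u_n\rangle_{n\in\mathsf N}$, define the clopen sets

$$O_n=\{\,X\mid \{u_0,\dots,u_{n-1}\}\subseteq X\wedge u_n\notin X\,\}.$$

An array of depth $d+1$ in $\mathcal M$ amounts to such a sequence together with an array of depth $d$ in each $\mathcal M\cap O_n$. By the induction hypothesis, one exists iff, for some sequence, $\mathcal M^{(d)}$ meets every $O_n$. This says that $\mathcal M^{(d)}$ has infinite elasticity, that is, $\mathcal M^{(d+1)}\ne\emptyset$. ∎

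**Theorem 2** *Let $\mathcal M$ and $\mathcal N$ be non-empty classes, and let $\Phi$ be a positive operator. Then*

$$e(\Phi[\mathcal M])\le e(\mathcal M)\qquad\text{and}\qquad e(\mathcal M\uplus\mathcal N)=e(\mathcal M)+e(\mathcal N).$$

*Proof.* For any class $\mathcal K$, compactness gives $\overline{\Phi[\mathcal K]}=\Phi[\overline{\mathcal K}]$. Moreover,

$$\partial(\Phi[\mathcal K])\subseteq\Phi[\partial\mathcal K].\tag{1}$$

To see this, let $\Phi(K_n)$ converge to $Y$, with $K_n\in\mathcal K$ and $Y\not\subseteq\Phi(K_n)$. We may assume that $K_n$ converges to some $X$. Then $\Phi(X)=Y$, and $X\not\subseteq K_n$ by monotonicity, which proves (1). Induction now gives $\Phi[\mathcal M]^{(k)}\subseteq\Phi[\mathcal M^{(k)}]$, and Lemma 1 gives the inequality.

If no term of a sequence $K_n\uplus K'_n$ includes $X\uplus X'$, then the inclusion fails infinitely often in the same component. Hence

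$$\partial(\mathcal K\uplus\mathcal K')=(\partial\mathcal K\uplus\overline{\mathcal K'})\cup(\overline{\mathcal K}\uplus\partial\mathcal K'),\tag{2}$$

the inclusion from right to left being immediate. Closure commutes with $\uplus$, so by induction

$$(\mathcal M\uplus\mathcal N)^{(k)}=\bigcup_{i+j=k}\mathcal M^{(i)}\uplus\mathcal N^{(j)}.$$

Apply Lemma 1 again. ∎

The union, intersection, concatenation and shuffle of $M$ and $N$ are positive operators of $M\uplus N$, so the degree is subadditive under each of them.

The next two lemmas connect the degree with learning. The first adapts the tell-tale learner of Angluin (1980b). The second is the lower bound of Charikar, Pabbaraju and Tewari (2025), which we prove with the locking sequences of Blum and Blum (1975).

**Lemma 3** *Let $\mathcal L=\{L_i\}_{i\in\mathsf N}$, and let $\mathcal K$ be a non-empty class. There is a learner that converges to an index of $L$ on every text for every $L\in\mathcal L\cap(\overline{\mathcal K}\setminus\partial\mathcal K)$. It is computable if $\mathcal L$ and $\mathcal K$ are uniformly recursive.*

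*Proof.* Passing to a dense subclass changes neither $\overline{\mathcal K}$ nor $\partial\mathcal K$, so let $\mathcal K=\{K_j\}_{j\in\mathsf N}$. Let $m_i(t)$ be the least $m\le t$ such that

$$\text{for all } j\le t,\quad K_j{\restriction}m=L_i{\restriction}m\ \text{ implies }\ L_i{\restriction}t\subseteq K_j .$$

The value $m=t$ always qualifies. At time $t$, having seen the set $D_t$, the learner outputs the least $i\le t$ with

$$L_i{\restriction}m_i(t)\subseteq D_t\subseteq L_i ,$$

or 0 if there is none.

Let $i_0$ be the least index of the target $L$. Since $L\notin\partial\mathcal K$, the numbers $m_{i_0}(t)$ are bounded, so $i_0$ passes the test from some time on.

Let $i<i_0$. If $L\not\subseteq L_i$, then $i$ fails from some time on. Otherwise, let $p$ be the least element of $L_i\setminus L$. Since $L\in\overline{\mathcal K}$, some $K_j$ agrees with $L$ on $\{0,\dots,p\}$. For $t>\max(j,p)$, this $K_j$ disqualifies every $m\le p$. Then $p\in L_i{\restriction}m_i(t)$ but $p\notin D_t$, and again $i$ fails. ∎

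A *Gold tree of depth $k$* is a family of languages $L_\sigma$ ($|\sigma|\le k$) such that, whenever $|\sigma|<k$, the languages $L_{\sigma n}$ are proper subsets of $L_\sigma$ and converge to it.

**Lemma 4** *A class that contains a Gold tree of depth $k$ is not identifiable with $k$ guesses.*

*Proof.* Suppose a learner succeeds. For every $L$ in the class, each finite sequence from $L$ has an extension within $L$ beyond which $L$ stays on the list as long as the data come from $L$. For otherwise, by alternately supplying the next element of $L$ and driving $L$ off the list, we would build a text on which the learner fails.

Take such a sequence for the root of the tree. Its entries lie in some child of the root, so we can extend it to such a sequence for that child, and so on down to a leaf. The final list contains $k+1$ distinct languages, a contradiction. ∎

For instance, if $W$ is infinite, the sets $W\setminus A$ with $|A|\le k$ contain a Gold tree of depth $k$. Choose distinct $w_\rho\in W$, and let $L_\sigma$ omit the $w_\rho$ for the non-empty prefixes $\rho$ of $\sigma$.

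**Theorem 5** *Let $\mathcal M\subseteq\mathrm{pow}(\mathbf U)$ be non-empty and countable, and let $d\in\mathsf N$. The following are equivalent.*

*(i) $e(\mathcal M)\le d$.*

*(ii) For every finite-valued $R\subseteq\mathbf S\times\mathbf U$ and every countable $\mathcal N\subseteq\mathrm{pow}(\mathbf S)$ with finite elasticity, the class $\{\,R^{-1}[M]\cup N\mid M\in\mathcal M\wedge N\in\mathcal N\,\}$ is identifiable with $d+1$ guesses.*

*(iii) There is a class $\mathcal A$ with finite elasticity such that every member of $\mathcal M$ has the form*

$$A_0\cup(A_1{\restriction}m_1)\cup\dots\cup(A_d{\restriction}m_d),\qquad A_i\in\mathcal A,\ m_i\in\mathsf N .$$

*In (ii), it is enough to consider relations with at most $d+1$ values at each point, and classes $\mathcal N$ that are chains.*

*Proof.* (i) ⇒ (ii). Call the class in question $\mathcal L$. By Theorem 2 and Lemma 1, $\mathcal L^{(d+1)}=\emptyset$. So each $L\in\mathcal L$ lies in $\mathcal L^{(k)}\setminus\mathcal L^{(k+1)}$ for some $k\le d$. List the outputs of the learners that Lemma 3 provides for the non-empty classes among $\mathcal L^{(0)},\dots,\mathcal L^{(d)}$.

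(ii) ⇒ (i). Suppose that $u_\sigma,M_\tau$ form an array of depth $k=d+1$. Let $\mathbf S$ be the set of non-empty sequences of length at most $k$. Order sequences lexicographically, with a prefix preceding its extensions; this well-orders $\mathbf S$. For $|\rho|\le k$, let

$$N_\rho=\{\,\sigma\in\mathbf S\mid\sigma>\rho\,\}.$$

These sets form a chain $\mathcal N$. It has finite elasticity, since the elements of a witness to infinite elasticity would form a descending sequence in $\mathbf S$. Let $R\sigma u$ hold iff $u=u_\pi$ for some non-empty $\pi\sqsubseteq\sigma$.

Given $\rho$, pad it with zeros to a sequence $\tau$ of length $k$. We claim that

$$R^{-1}[M_\tau]\cup N_\rho=\{\,\sigma\in\mathbf S\mid\sigma\not\sqsubseteq\rho\,\}.$$

If $\sigma\sqsubseteq\rho$, then $\sigma\notin N_\rho$. Also, every prefix $\pi$ of $\sigma$ is a prefix of $\tau$, so none of the $u_\pi$ is in $M_\tau$. If $\sigma\not\sqsubseteq\rho$ and $\sigma\notin N_\rho$, then $\pi i\sqsubseteq\sigma$ and $\pi n\sqsubseteq\rho$ for some $\pi$ and some $i<n$. In that case $u_{\pi i}\in M_\tau$, so $\sigma\in R^{-1}[M_\tau]$. This proves the claim.

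The sets on the right form a Gold tree of depth $k$, so (ii) fails by Lemma 4. This also proves the last sentence of the theorem.

(i) ⇒ (iii). We use induction on $d$, without assuming that $\mathcal M$ is countable. Let $\mathcal Y=\mathcal M^{(1)}$. If $\mathcal Y$ is empty, take $\mathcal A=\mathcal M$ and all $m_i=0$. Otherwise $d\ge1$ and $e(\mathcal Y)\le d-1$. So the members of $\mathcal Y$ have the required form, with $d-1$ truncated terms, over some class $\mathcal B$ with finite elasticity.

As $\mathcal Y$ is closed and non-empty, each $M\in\mathcal M\setminus\mathcal Y$ has a largest $m$ such that $M{\restriction}m=Y{\restriction}m$ for some $Y\in\mathcal Y$. Let $\mathcal M_m$ consist of the sets $M$ with this value of $m$. It lies in the clopen set

$$\{\,X\mid X{\restriction}(m+1)\ne Y{\restriction}(m+1)\text{ for all }Y\in\mathcal Y\,\},$$

which misses $\mathcal Y$. Since also $\partial\mathcal M_m\subseteq\mathcal Y$, we have $\partial\mathcal M_m=\emptyset$. By Lemma 1 and Theorem 2, the class

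$$\mathcal C_m=\{\,M\setminus\{0,\dots,m-1\}\mid M\in\mathcal M_m\,\}$$

has finite elasticity. So does $\mathcal C=\bigcup_m\mathcal C_m$. Indeed, in a witness to infinite elasticity, all the sets after the first contain $u_0$. They therefore come from the finite union $\mathcal C_0\cup\dots\cup\mathcal C_{u_0}$, whose derivative is empty.

Put $\mathcal A=\mathcal B\cup\mathcal C$. Each $M\in\mathcal M_m$ equals $C\cup(Y{\restriction}m)$ for some $C\in\mathcal C$ and $Y\in\mathcal Y$. Writing $Y=B_0\cup\bigcup_{0<i<d}(B_i{\restriction}m_i)$ with $B_i\in\mathcal B$, we get

$$M=C\cup(B_0{\restriction}m)\cup\bigcup_{0<i<d}\bigl(B_i{\restriction}\min(m,m_i)\bigr).$$

For $M\in\mathcal M\cap\mathcal Y$, add a term truncated at 0.

(iii) ⇒ (i). The class $\mathcal I=\{\,\mathbf U{\restriction}m\mid m\in\mathsf N\,\}$ has $\partial\mathcal I=\{\mathbf U\}$, so its degree is 1. By (iii), $\mathcal M$ is contained in the image, under a positive operator, of the $\uplus$-sum of $d+1$ copies of $\mathcal A$ and $d$ copies of $\mathcal I$. Apply Theorem 2. ∎

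By (iii), Gold's chain of initial segments is the only source of finite positive degree: a class of degree $d$ is built from a class of finite elasticity and $d$ copies of that chain.

If all positive operators are admitted, the worst case can be found without the auxiliary class $\mathcal N$.

**Theorem 6** *Let $\mathcal M$ be non-empty and countable, and let $k\ge1$. The following are equivalent.*

*(i) For every positive operator $\Phi$, the class $\Phi[\mathcal M]$ is identifiable with $k$ guesses.*

*(ii) No such class $\Phi[\mathcal M]$ contains all initial segments, proper or not, of the lexicographically ordered set $\mathsf N^k$.*

*(iii) For every $M\in\mathcal M$, the class $\{\,X\in\mathcal M^{(k-1)}\mid M\not\subseteq X\,\}$ has finite elasticity.*

*In particular, if $\mathbf U\in\mathcal M$, these conditions hold exactly when $k>e(\mathcal M)$.*

*Proof.* (i) ⇒ (ii). For $|\rho|\le k$, let $L_\rho$ consist of the $\sigma\in\mathsf N^k$ whose prefix of length $|\rho|$ is at most $\rho$. These initial segments form a Gold tree of depth $k$.

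(ii) ⇒ (iii). Suppose that $u_n$ and $X_n$ witness the failure of (iii) for $M$, and choose $v_n\in M\setminus X_n$. The clopen set

$$\{\,X\mid\{u_0,\dots,u_{n-1}\}\subseteq X\wedge u_n\notin X\wedge v_n\notin X\,\}$$

meets $\mathcal M^{(k-1)}$. By Lemma 1, its intersection with $\mathcal M$ contains an array of depth $k-1$. Together these give an array $u_\sigma,M_\tau$ of depth $k$ in $\mathcal M$ such that $v_{\tau_1}\notin M_\tau$, where $\tau_1$ is the first entry of $\tau$.

Let $P_\rho=\{\,u_{\pi i}\mid\pi j\sqsubseteq\rho\text{ for some }j>i\,\}$. This set is finite, and $P_\rho\subseteq M_\tau$ whenever $\rho\sqsubseteq\tau$. For $\sigma\in\mathsf N^k$, put $\sigma$ in $\Phi(X)$ iff

$$\{v_0,\dots,v_{\sigma_1}\}\subseteq X,\quad\text{or}\quad P_\rho\cup\{u_\rho\}\subseteq X\text{ for some non-empty }\rho\sqsubseteq\sigma .$$

Then $\Phi$ is a positive operator and $\Phi(M)=\mathsf N^k$. It remains to show that $\Phi(M_\tau)=\{\,\sigma\mid\sigma<\tau\,\}$.

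If $\sigma<\tau$, then $\pi i\sqsubseteq\sigma$ and $\pi j\sqsubseteq\tau$ for some $\pi$ and some $i<j$. Hence $P_{\pi i}\cup\{u_{\pi i}\}\subseteq P_{\pi j}\subseteq M_\tau$.

If $\sigma\ge\tau$, the first alternative fails because $\tau_1\le\sigma_1$ and $v_{\tau_1}\notin M_\tau$. Consider a non-empty $\rho\sqsubseteq\sigma$. Either $\rho\sqsubseteq\tau$, and then $u_\rho\notin M_\tau$; or $\pi j\sqsubseteq\rho$ and $\pi i\sqsubseteq\tau$ for some $\pi$ and some $i<j$, and then $u_{\pi i}\in P_\rho\setminus M_\tau$. So the second alternative fails too.

(iii) ⇒ (i). Use the learners of Lemma 3 for the non-empty ones among the closed classes $\mathcal K_j=\Phi[\mathcal M^{(j)}]$, $j<k$. Let $L=\Phi(M)$ with $M\in\mathcal M$, and take the largest $j<k$ with $L\in\mathcal K_j$. We must show that $L\notin\partial\mathcal K_j$.

For $j<k-1$, this follows from (1). If $L\in\partial\mathcal K_{k-1}$, then $L$ is a limit of sets $\Phi(X)$ with $X\in\mathcal M^{(k-1)}$ and $L\not\subseteq\Phi(X)$. Each such $X$ has $M\not\subseteq X$. So the image of the class in (iii) has infinite elasticity, contrary to Theorem 2.

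Finally, if $\mathbf U\in\mathcal M$, then (iii) just says that $\mathcal M^{(k-1)}$ has finite elasticity. ∎

For $k=1$, relations suffice in Theorem 6. Relating $n$ to the two elements $u_n$ and $v_n$ above already produces a Gold tree of depth 1.

For $k=2$ they do not, so the class $\mathcal N$ in Theorem 5 cannot be omitted even when $\mathbf U\in\mathcal M$. Take $\mathbf U=\mathsf N^2$, and let $\mathcal M$ consist of $\mathbf U$ and the sets

$$X_i=\{\,(a,b)\mid a\le i\,\},\qquad M_{ij}=\bigl(X_i\cup\{\,(a,b)\mid b>j\,\}\bigr)\setminus\{(i,j)\}.$$

A sequence of distinct members has a subsequence that either converges to $\mathbf U$, or has the form $M_{ij_n}$ with $i$ fixed and converges to $X_i$. It follows that $\mathcal M^{(1)}$ consists of $\mathbf U$ and the $X_i$, and that $e(\mathcal M)=2$.

Now let $\Phi=R^{-1}$ for a finite-valued $R$, and note that $\Phi$ preserves unions. Call $i$ *bad* if $\Phi(M_{ij})\subsetneq\Phi(X_i)$ for infinitely many $j$. If $i'<i$ were both bad, with witnesses $j'<j$, then $X_i\subseteq M_{ij}\cup M_{i'j'}$ and $X_{i'}\subseteq M_{ij}$ would give

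$$\Phi(X_i)\subseteq\Phi(M_{ij})\cup\Phi(X_{i'})=\Phi(M_{ij}),$$

which is impossible. So at most one $i$ is bad. A member of $\Phi[\mathcal M]$ that is a limit of smaller members must be $\Phi(\mathbf U)$, or $\Phi(X_i)$ with $i$ bad. Every other member $L$ has a *tell-tale*, a finite subset contained in no member properly included in $L$. These other members form an identifiable class, by the ineffective form of Angluin's (1980b) theorem, and the two exceptions form another. Two guesses therefore suffice for every $R$. I have not determined, in general, the exact worst case for relations acting alone.

We turn to computable learners. A *team* of total computable machines (Smith 1982) identifies a uniformly recursive class if, on every text for a member, at least one machine converges to an index of that member. A positive operator is *computable* if the set $F_s$, and the way membership of $s$ depends on it, can be computed from $s$.

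An *effective filtration of length $d$* of $\mathcal M$ is a sequence $\mathcal M=\mathcal M_0,\mathcal M_1,\dots,\mathcal M_d$ of non-empty uniformly recursive classes such that $\partial\mathcal M_k\subseteq\overline{\mathcal M_{k+1}}$ for $k<d$, and $\partial\mathcal M_d=\emptyset$. For $d=0$, this is Wright's hypothesis.

**Theorem 7** *Let $\mathcal M$ and $\mathcal N$ have effective filtrations of lengths $d$ and $d'$, and let $\Phi$ be a computable positive operator. Then a team of $d+1$ machines identifies $\mathcal M$. Moreover, $\Phi[\mathcal M]$ and $\mathcal M\uplus\mathcal N$ have effective filtrations of lengths $d$ and $d+d'$.*

*Proof.* Let the $k$th machine be the learner of Lemma 3 for $\mathcal L=\mathcal M$ and $\mathcal K=\mathcal M_k$. A target $L$ is identified by the machine with the largest $k$ such that $L\in\overline{\mathcal M_k}$. By (1), the classes $\Phi[\mathcal M_k]$ form an effective filtration. By (2), so do the classes $\bigcup_{i+j=k}\mathcal M_i\uplus\mathcal N_j$, where $i\le d$ and $j\le d'$. ∎

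In contrast to degree 0, a bound on the degree does not by itself give computable learners.

**Theorem 8** *There is a uniformly recursive class of degree 1 that no finite team identifies.*

*Proof.* For $c\in\mathsf N$ and finite $A\subseteq\mathsf N$, call $(c,A)$ the *code* of the language $L(c,A)=\{c\}\times(\mathsf N\setminus A)$. Distinct codes give distinct languages. Effectively list all pairs $(\psi_c,k_c)$, where $k_c\ge1$ and $\psi_c$ is a partial computable map from finite data sequences to lists of $k_c$ codes.

For each $c$, with $k=k_c$, we run a version of the adversary of Charikar, Pabbaraju and Tewari (2025). It maintains a data sequence $p$, initially empty, and distinct numbers $a_1,\dots,a_k$ such that no $(c,a_i)$ occurs in $p$. Write $A_i=\{a_1,\dots,a_i\}$ for $0\le i\le k$. The following steps are repeated.

1. Put $L(c,A_0),\dots,L(c,A_k)$ into the class $\mathcal L$.
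2. Wait for $\psi_c(p)$, and choose the least $i$ such that $(c,A_i)$ is not on this list.
3. Append to $p$ the least element of $L(c,A_i)$ not yet in $p$.
4. Give $a_{i+1},\dots,a_k$ distinct new values, larger than all numbers used so far.

The set of codes used is recursively enumerable, so $\mathcal L$ is uniformly recursive.

Suppose that the procedure for $c$ never gets stuck, and let $i$ be the least value chosen infinitely often. Then $A_i$ reaches a final value $A$, and $p$ grows into a text for $L(c,A)$ on which $\psi_c$ omits $(c,A)$ infinitely often. Any team, with its indices translated into codes, is a total $\psi_c$. So no team identifies $\mathcal L$.

In the same situation, $a_{i+1},\dots,a_k$ tend to infinity. Hence every sequence of distinct languages produced for $c$ converges to $L(c,A)$. If the procedure gets stuck, it produces only finitely many languages. Languages with distinct values of $c$ converge to $\emptyset$, which belongs to no derivative. So $\partial\mathcal L$ consists of pairwise disjoint sets and has finite elasticity. Thus $e(\mathcal L)\le1$, and Theorem 7 excludes degree 0. ∎

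We close with some applications. The lower bounds in them hold even for non-computable learners.

**Example 9** Kanazawa's counterexample consists of the set of even numbers and the sets $\{1,3,\dots,2n+1\}$. Its derivative has one member, the set of odd numbers. So it has degree 1, and two guesses suffice for all its finite-valued inverse images.

Identifiability alone gives no such bound. The sets $L\uplus(\mathsf N\setminus L)$, for cofinite $L$, are pairwise incomparable and hence form an identifiable class. Projection onto the first component yields all cofinite sets, for which no finite number of guesses suffices. ∎

**Example 10** Let $\mathcal B$ be uniformly recursive with *finite thickness*, which means that each element lies in only finitely many of its members. Let $\mathcal C$ consist of $\mathbf U$ and the complements of the members of $\mathcal B$. Every sequence of distinct members of $\mathcal C$ converges to $\mathbf U$, so $\mathcal C,\{\mathbf U\}$ is an effective filtration of length 1.

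The non-erasing pattern languages over a finite alphabet $\Sigma$ form such a class $\mathcal B$ (Angluin 1980a). Fix an expression built from variables by union, intersection, concatenation, shuffle and Kleene closure. Let $q$ of its variables range over $\mathcal C$ and the rest over $\mathcal B$. By Theorem 7, a team of $q+1$ machines identifies the resulting class. This is exact for the languages $P\setminus(Q_1\cup\dots\cup Q_r)$ with $P,Q_i\in\mathcal B$ and $r\le q$, since they include $\Sigma^+$ with any $q$ or fewer strings removed. ∎

**Example 11** Let $\mathcal G$ be a recursively enumerable class of context-free grammars over $\Sigma$, without unit or $\epsilon$ productions, whose sets of skeletal phrase structures form a class with finite elasticity. Kanazawa (1994, Example 8) shows that the string languages then have finite elasticity.

Now let a grammar come with up to $q$ *forbidden constituents*, and discard every structure that has one of them as a subtree. The sets $\{\,T\mid t\text{ is a subtree of }T\,\}$ form a class with finite thickness, and taking yields is a computable positive operator on the structures in question. So $q+1$ machines identify the string languages that remain.

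If $\mathcal G$ contains the grammar $S\to\mathsf bA$, $A\to\mathsf aA$, $A\to\mathsf a$, then $q$ guesses are too few. Forbidding the whole structure of $\mathsf{ba}^n$ removes just that string. ∎

**Example 12** Let $\mathcal M$ be a uniformly recursive class of $\epsilon$-free languages with finite elasticity. The class $\mathcal P$ of finite concatenations of its members, including $\{\epsilon\}$, has finite elasticity. The factor $\{\epsilon,\mathsf a\}$ shows that $\epsilon$-freeness is needed here (Kanazawa 1994, Example 7). We can now say what such factors cost.

For $m\le\infty$, let $M^{\le m}$ be the set of concatenations of at most $m$ strings from $M$. It is obtained from $M$ and $I=\{\,j\in\mathsf N\mid j\le m\,\}$ by the computable positive operator

$$M\uplus I\mapsto\bigcup_{j\in I}(M\setminus\{\epsilon\})^j ,$$

and the complements of the sets $I$ have finite thickness. Hence $q+1$ machines identify the languages

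$$P_0M_1^{\le m_1}P_1\cdots M_q^{\le m_q}P_q\qquad(P_i\in\mathcal P,\ M_i\in\mathcal M,\ m_i\le\infty).$$

For $\mathcal M=\{\{\mathsf a\},\{\mathsf b\}\}$, this number is exact. Among the languages $\mathsf a^{\le m_1}\mathsf b\cdots\mathsf a^{\le m_q}\mathsf b$, we get a Gold tree of depth $q$ by taking $m_i=\sigma_i$ for $i\le|\sigma|$ and $m_i=\infty$ otherwise. ∎

**Example 13** Fix $\Sigma$, $p\ge2$ and $q\ge0$. Consider the differences $L(G)\setminus L(H)$, where $G$ and $H$ are context-sensitive grammars with at most $p$ and $q$ rules. The rules have the form $\alpha A\beta\to\alpha\gamma\beta$ with $\gamma\ne\epsilon$, and may be of any length. Such pairs are bounded versions of the correction grammars of Carlucci, Case and Jain (2009).

A nonterminal that no rule rewrites is useless, so we may fix a finite set of nonterminals and a start symbol. Let $\mathbf U$ be the set of all rules over them. The map

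$$G\uplus C\mapsto L(G)\setminus L(\mathbf U\setminus C)$$

is a computable positive operator, because a derivation of $s$ uses only rules whose right-hand sides have length at most $|s|$. The sets of at most $p$ rules form a class with finite elasticity. The complement of a set of at most $q$ rules is an intersection of at most $q$ complements of singletons.

So $q+1$ machines identify these differences, whatever the value of $p$. No fewer will do, since the class contains $\mathsf a^+$ with any $q$ or fewer strings removed. The case $q=0$ is a theorem of Shinohara's (1994). ∎
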